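\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bfseries A Short Existence Proof for a Mean Field Model\\ of Consumption Inertia under Weak Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In the model of \citet{Jeon}, households value consumption relative to a
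geometric population average and pay a utility cost for revising it. The main
theorem of that paper gives a mean field equilibrium for finitely many types
with arbitrary positive wealth and inherited standards. It assumes that
interaction is weak and that, along the trend of the benchmark, each type
faces nondegenerate risk and a finite cost of consumption. We give a shorter,
self-contained proof with the same hypotheses and constants, including
uniqueness at fixed multipliers among benchmarks at bounded log distance from
the trend and the rate of best response iteration. We solve the individual
problem only for logarithmic utility, where a parallelogram identity yields
the optimum. One inequality for the variation of two paths then shows that
this optimum is nonexpansive in the log price and that, at the prices arising
in the theorem, a power of it is admissible and optimal for the household's
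own risk aversion.

\section{Introduction}\label{sec:intro}

Two standards against which a household may judge its spending, the spending
of its peers and its own past, go back to \citet{Duesenberry}. \citet{Jeon}
combines them in a mean field game. Felicity depends on consumption relative
to a benchmark generated by the population, and changes in felicity are
charged as in \citet{CJK}. The central result, Theorem~5 of that paper and
Theorem~4 of its revision by \citet{CJ}, is that an equilibrium exists for
finitely many types and all positive initial data, provided that relative
concerns are weak and the individual problems are well posed.

The difficulty lies in the problem of one household. An equilibrium benchmark
need not be a geometric Brownian motion, so the household faces a singular
control problem with a path dependent price. The proof in \citet{Jeon} first
solves this problem for geometric prices, with separate estimates for the cost
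and the variation of the reflected plan. It traps a maximizing sequence
between two such plans by a lattice inequality, extracts a limit with the
theorem of \citet{Komlos}, and derives pathwise optimality conditions by
stopping time perturbations. Stability in the price then follows from a
scaling identity and two comparison principles.

Our starting point is that risk aversion can be removed from this problem. We
solve the logarithmic case first. There the square root of expenditure is a
Cauchy sequence in $L^2$ along any maximizing sequence, so no envelopes or
compactness theorem are needed (Lemma~\ref{lem:log}). The other ingredient is
an exchange inequality: moving two paths toward each other, by a monotone
contraction of their difference, cannot raise the sum of their adjustment
costs. Applied to the optima for two prices, it gives stability. Applied to
one optimum and the zero path, it shows that the shadow price supporting the
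optimum also supports its increasing transforms. Power felicity is such a
transform of log consumption. Hence, when the shadow price is bounded and
felicity is integrable, the logarithmic optimum yields the optimum for power
utility, and admissibility comes out of the same argument
(Lemma~\ref{lem:power}).

Reflected Brownian motion is used once, to identify the constants in the
theorem (Lemma~\ref{lem:band}). Given the three lemmas, we complete the proof
of Theorem~\ref{thm:main} along the lines of \citet{Jeon}, with Banach's
theorem for the benchmark and Brouwer's theorem for the budgets. No result of
that paper is assumed.

\subsection{Related Literature}

The preferences, the inaction band, and the reflected policy are due to
\citet{CJK}. \citet{Jeon} extends the band to all real interest rates and
treats prices comparable to a geometric one. Our comparisons refer to the
proof given there, the only complete one that we have seen. \citet{CJ} outline
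the same route and defer the details to an electronic companion, which we have
not examined.

It is known in Markov models that the revision thresholds, in suitable units,
do not involve risk aversion. \citet{Jeon} notes this for geometric prices,
and \citet{HJO} for a mean reverting risk premium. The latter paper
decomposes the control problem into switching problems indexed by the level of
consumption, a method developed for reversible investment by \citet{GT}, among
others. Lemma~\ref{lem:power} gives the corresponding reduction for path
dependent prices, and it does not require solving any switching problem.

Both uses of the exchange inequality have precedents in other fields. The
inequality is the condition by which \citet{BP} and \citet{BC} obtain order
preservation and contraction in the supremum norm for resolvents of convex
functionals \citep[see also][]{CG}. Its special case for the maximum and the
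minimum of two paths underlies the lattice inequality of \citet{Jeon}. In
statistics, \citet[Section~3.2]{DK} show that total variation penalized
estimators in exponential families are monotone transforms of the least
squares estimator, and \citet{KSS} study a related invariance on graphs. Our
contribution is to bring these ideas to the adapted infinite horizon problem
and to show that they replace most of its earlier analysis.

Section~\ref{sec:model} states the model and the results, and
Section~\ref{sec:discussion} compares the two proofs.
Appendix~\ref{app:individual} proves the lemmas and
Appendix~\ref{app:existence} proves the theorem.

\section{Model and Equilibrium}\label{sec:model}

\subsection{Market, Preferences, and Equilibrium}\label{sec:setup}

There are two independent Brownian motions, the common shock $B$ and the
private shock $W$. The type $i\in\{1,\dots,n\}$ of a household has probability
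$\pi_i>0$ and is independent of them. We condition on the type, so plans are
adapted to the augmented filtration $(\F_t)$ of $(B,W)$. The augmented
filtration of $B$ is $(\F^B_t)$. The interest rate is $r>0$, and type $i$ has
Sharpe ratios $\kappa_{a,i},\kappa_{p,i}\ge0$, not both zero, and state price
density
\[
 \xi^i_t=\exp\big(-\big(r+\tfrac12\kappa_{a,i}^2+\tfrac12\kappa_{p,i}^2\big)t
 -\kappa_{a,i}B_t-\kappa_{p,i}W_t\big).
\]
It has wealth $X_i>0$, an inherited standard $h_{i,0-}>0$, and preference
parameters
\[
 \gamma_i>0,\qquad \delta_i>0,\qquad \beta_i\ge0,\qquad
 -\beta_i<\alpha_i<1/\delta_i,\qquad 0\le\theta_i<1 .
\]
We drop the subscript when one type is considered. Felicity is
$u(h)=h^{1-\gamma}/(1-\gamma)$, or $\log h$ if $\gamma=1$.

For a right continuous path $v$ with a given value $v_{0-}$, let $v^+_t$ and
$v^-_t$ be its cumulative increase and decrease on $[0-,t]$, including a jump
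at time zero. For a process $Z$ write
\[
 \av{Z}=\E\int_0^\infty e^{-\delta t}Z_t\,\dd t ,
\]
and let $\|Z\|$ be the least constant that almost surely bounds $|Z_t|$ for all
$t$. Indistinguishable processes are identified. A plan $h$ for relative
consumption has utility
\begin{equation}\label{eq:U}
 U(h)=\av{u(h)}-\E\int_{[0,\infty)}e^{-\delta t}
 \big(\alpha\,\dd u(h)^+_t+\beta\,\dd u(h)^-_t\big).
\end{equation}
It is admissible, written $h\in\cA$, if it is positive, adapted, right
continuous, and of finite variation on compacts, starts from $h_{0-}$, and
makes $\av{|u(h)|}$ and $\E\int_{[0,\infty)}e^{-\delta t}\dd u(h)^\pm_t$
finite. A benchmark is a positive $(\F^B_t)$ adapted process $Y$, and the plan
$h$ requires spending $c=hY^\theta$.

\begin{definition}\label{def:mfe}
A benchmark $Y$ and plans $h_1,\dots,h_n$ form a \emph{mean field equilibrium}
if each $h_i$ maximizes $U_i$ over the plans $h\in\cA_i$ with
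$\E\int_0^\infty\xi^i_tY_t^{\theta_i}h_t\,\dd t\le X_i$, and
\begin{equation}\label{eq:consistency}
 \log Y_t=\sum_i\pi_i\,\E\big[\log\big(h_{i,t}Y_t^{\theta_i}\big)\,\big|\,\F^B_t\big],
 \qquad t\ge0 .
\end{equation}
\end{definition}

\subsection{Individual Policies}\label{sec:individual}

Fix one type, and put $A=1-\delta\alpha>0$ and $C=\delta(\alpha+\beta)>0$. Let
$\cV$ be the vector space of adapted right continuous processes $v$ of finite
variation on compacts with $v_{0-}=0$ and $\av{|v|+v^-}<\infty$. Tonelli's
theorem gives $\E\int_{[0,\infty)}e^{-\delta t}\dd v^\pm_t=\delta\av{v^\pm}$,
and $v^+=v+v^-$. The integrability required of an admissible plan therefore
says that $v=u(h)-u(h_{0-})$ lies in $\cV$, and
\begin{equation}\label{eq:cU}
 U(h)=\frac{u(h_{0-})}{\delta}+\cU(v),\qquad\text{where}\quad
 \cU(v)=\av{Av-Cv^-}.
\end{equation}

Call a progressively measurable process $p$ a \emph{log price} if
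$\av{|p_t|+e^{p_t-Mt}}<\infty$ for some constant $M$. A Brownian motion with
drift plus a bounded progressively measurable process is an example. The
Lagrangian of a logarithmic household with inherited standard one and plan
$e^w$ is
\[
 J_p(w)=\cU(w)-\av{e^{p+w}}\in[-\infty,\infty),\qquad w\in\cV .
\]

\begin{lemma}\label{lem:log}
For every log price $p$, the functional $J_p$ has a finite maximum, attained at
a unique $S(p)\in\cV$. For any two log prices,
$\|S(p)-S(\tilde p)\|\le\|p-\tilde p\|$.
\end{lemma}

The map $S$ does not involve $\gamma$ or $h_{0-}$. The next lemma uses it to
solve the original problem. The \emph{index} of a plan $h$ at a positive price
process $P$ is $P/u'(h)=Ph^\gamma$.

\begin{lemma}\label{lem:power}
Let $p=\log P+\gamma\log h_{0-}$ be a log price, and put
$h^\ast=h_{0-}e^{S(p)/\gamma}$. Suppose that the index
$P(h^\ast)^\gamma=e^{p+S(p)}$ is bounded and that $\av{|u(h^\ast)|}<\infty$.
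Then $h^\ast\in\cA$, $\av{Ph^\ast}<\infty$, and $h^\ast$ is the unique
maximizer of $U(h)-\av{Ph}$ over $\cA$.
\end{lemma}

Bounds on the index come from the free boundary problem
\begin{equation}\label{eq:band}
 \begin{gathered}
 \tfrac12\kappa^2f''+\nu f'=\delta(f-e^x)\quad\text{on }[a,b],\\
 f'(a)=f'(b)=0,\qquad f(a)=A,\qquad f(b)=A+C .
 \end{gathered}
\end{equation}
For $\nu=\delta-r-\kappa^2/2$, the substitution $f(x)=1-\delta H(e^x)$ turns
it into the problem that defines the band $[z_\alpha,z_\beta]=[e^a,e^b]$ of the
market $(r,\kappa)$ in \citet{Jeon}.

\begin{lemma}\label{lem:band}
Let $\nu\in\R$ and $\kappa>0$. Problem \eqref{eq:band} has exactly one solution
$(a,b,f)$ with $a<b$ and $f\in C^2$. If $p_t=p_0+\nu t-\kappa\cB_t$ for a
constant $p_0$ and an $(\F_t)$ Brownian motion $\cB$, then
$a\le p+S(p)\le b$.
\end{lemma}

\subsection{Arbitrary Initial Wealth and Inherited Standards}\label{sec:exist}

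The constants below are those of \citet{Jeon}. Put
$\nu_i=\delta_i-r-\frac12(\kappa_{a,i}^2+\kappa_{p,i}^2)$ and
\begin{gather*}
 \Theta_1=\sum_i\pi_i\theta_i,\qquad
 \Theta_2=\sum_i\frac{\pi_i\theta_i}{\gamma_i},\qquad
 D=1-\Theta_1+\Theta_2,\\
 g=-\frac1D\sum_i\frac{\pi_i\nu_i}{\gamma_i},\qquad
 s=\frac1D\sum_i\frac{\pi_i\kappa_{a,i}}{\gamma_i}.
\end{gather*}
Along the trend $gt+sB_t$ of the log benchmark, type $i$ faces the artificial
market
\[
 \hat r_i=r-\theta_i(g-\kappa_{a,i}s)-\tfrac12\theta_i^2s^2,\qquad
 \hat\kappa_i=\big((\kappa_{a,i}-\theta_is)^2+\kappa_{p,i}^2\big)^{1/2},
\]
for which we define
\[
 \hat\nu_i=\delta_i-\hat r_i-\tfrac12\hat\kappa_i^2=\nu_i+\theta_ig,\qquad
 \hat K_i=\hat r_i+\frac{\delta_i-\hat r_i}{\gamma_i}
 +\frac{(\gamma_i-1)\hat\kappa_i^2}{2\gamma_i^2}.
\]
When $\hat\kappa_i>0$, let $[a_i,b_i]$ be the interval of Lemma~\ref{lem:band}
for $(\hat\nu_i,\hat\kappa_i)$ and the preferences of type $i$, with length
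$d_i$ and midpoint $m_i$. For log multipliers $\mu\in\R^n$ set
\[
 k(\mu)=\frac1D\sum_i\pi_i\frac{m_i-\mu_i}{\gamma_i},\qquad
 R=\frac{\sum_i\pi_id_i/(2\gamma_i)}{1-\Theta_1-\Theta_2},\qquad
 q=\frac{\Theta_2}{1-\Theta_1}.
\]

Let $\cY$ be the set of $(\F^B_t)$ adapted c\`adl\`ag processes $y$ with
$\|y-gt-sB\|<\infty$. It is complete for the distance $\|y-\tilde y\|$. Given
$\mu$ and $y\in\cY$, the best response $h_i[\mu,y]$ is the maximizer over
$\cA_i$ of the Lagrangian $U_i(h)-\av{P^ih}_i$ at the price
$P^i_t=e^{\mu_i+\delta_it+\theta_iy_t}\xi^i_t$. For these responses and
$Y=e^y$, condition \eqref{eq:consistency} says that $y$ is a fixed point of
\[
 (\cT_\mu y)_t=\frac1{1-\Theta_1}\sum_i\pi_i\,
 \E\big[\log h_i[\mu,y]_t\,\big|\,\F^B_t\big].
\]

\begin{theorem}[\citealp{Jeon}]\label{thm:main}
In the model of Section~\ref{sec:setup}, suppose that $\hat\kappa_i>0$ and
$\hat K_i>0$ for every type and that $\Theta_1+\Theta_2<1$, so that $q<1$. Let
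$X_i>0$ and $h_{i,0-}>0$ be arbitrary.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2em]
\item For every $\mu\in\R^n$ and $y\in\cY$ the best responses exist and are
unique. The map $\cT_\mu$ sends $\cY$ into itself and has exactly one fixed
point $y^\mu$ there. For all $y\in\cY$ and $j\ge0$,
$\|\cT_\mu^jy-y^\mu\|\le q^j\|y-y^\mu\|$, and
\begin{equation}\label{eq:radius}
 \big|y^\mu_t-k(\mu)-gt-sB_t\big|\le R\qquad\text{for all }t\ge0,
 \text{ almost surely.}
\end{equation}
\item For some $\mu$, the benchmark $Y=e^{y^\mu}$ and the plans
$h_i[\mu,y^\mu]$ form a mean field equilibrium in which all budgets bind. Each
plan is admissible, and its index lies in
$[e^{a_i-2\theta_iR},e^{b_i+2\theta_iR}]$.
\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:log} and~\ref{lem:band} bound the index for every $y\in\cY$,
and $\hat K_i>0$ makes felicity integrable, so Lemma~\ref{lem:power} expresses
all best responses through $S$. Lemma~\ref{lem:log} then gives the contraction.
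After an affine change of the multipliers, log expenditure is a bounded
continuous perturbation of the identity of $\R^n$ and hence takes every value.

\section{Discussion}\label{sec:discussion}

\subsection{Scope of the Results}

\emph{What is replaced.} Lemmas~\ref{lem:log} to~\ref{lem:band} take the place
of eight results on which the existence proof of \citet{Jeon} draws, namely
Theorems~B.1 to~B.4 and Lemmas~B.1 to~B.4 there. The present argument needs no
cost function or change of measure, no estimate of regulators weighted by
power utility, no clipping between envelopes, no Koml\'os theorem, and no
comparison in the inherited standard. Its only necessary condition is a
directional derivative along bounded perturbations. Monotonicity of the band
width in loss aversion is not needed either, because uniqueness of the band
follows from uniqueness of the optimum. Lemmas~\ref{lem:log}
and~\ref{lem:power} use only that the filtration satisfies the usual
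conditions, and they do not assume that the price is comparable to a geometric
one.

\emph{What is retained.} From \citet{Jeon} we take the normalization of
utility behind \eqref{eq:cU}, the Neumann problem indexed by the width of the
band, the verification of the reflected policy by It\^o's formula, and the two
fixed point steps. The coordinates for the budget equations are analogous to
those used there for finite games. We do not reprove the other results of that
paper, such as its explicit equilibria, portfolio formulas, and Nash property.
Some of them use the auxiliary results listed above.

\subsection{Open Problems}

Theorem~\ref{thm:main} asserts uniqueness only at fixed multipliers and within
$\cY$. \citet{Jeon} asks whether the multipliers are unique under the same
hypotheses and whether equilibria exist in general without weak interaction.
Our proof does not settle either question.

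\appendix
\numberwithin{equation}{section}

\section{Individual Optimization}\label{app:individual}

Besides It\^o's formula and the theorems of Banach and Brouwer, the appendices
use two standard facts.

\emph{Reflection} \citep[Chapter~2]{Harrison}. If $a<b$ and $p$ is a continuous
adapted process starting in $[a,b]$, there are continuous adapted nondecreasing
processes $l^a$ and $l^b$, starting at zero, such that $x=p+l^a-l^b$ stays in
$[a,b]$, $\dd l^a$ is carried by $\{x=a\}$, and $\dd l^b$ by $\{x=b\}$.

\emph{Optional projection} \citep[Chapter~VI, Theorems~47 and~57]{DM}. For a
filtration $(\mathcal G_t)$ satisfying the usual conditions and a bounded
c\`adl\`ag process $Z$, not necessarily adapted, $\E[Z_t\,|\,\mathcal G_t]$ has
a c\`adl\`ag version ${}^oZ$. If $Z\ge0$, then
$\E\int_{[0,\infty)}Z\,\dd l=\E\int_{[0,\infty)}{}^oZ\,\dd l$ for every
$(\mathcal G_t)$ adapted right continuous nondecreasing $l$ with $l_{0-}=0$.

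\subsection{The Exchange Inequality}

The quantity $v^-_t$ is the supremum, over partitions of $[0-,t]$, of the sum
of $(-\Delta v)\vee0$ over the increments $\Delta v$. Hence $\cU$ is
superadditive and positively homogeneous, and in particular concave.

Let $\phi:\R\to\R$ be nondecreasing and $1$-Lipschitz with $\phi(0)=0$, and let
$w,\tilde w\in\cV$. Then $v=\phi(w-\tilde w)$ lies in $\cV$, and
\begin{equation}\label{eq:exchange}
 \cU(w-v)+\cU(\tilde w+v)\ge\cU(w)+\cU(\tilde w).
\end{equation}
Indeed, over any time interval $\Delta v=\lambda(\Delta w-\Delta\tilde w)$ for
some $\lambda\in[0,1]$. The increments of $w-v$ and $\tilde w+v$ are thus
$(1-\lambda)\Delta w+\lambda\Delta\tilde w$ and
$\lambda\Delta w+(1-\lambda)\Delta\tilde w$. By convexity, the sum of their
negative parts is at most that of $\Delta w$ and $\Delta\tilde w$. Partition
sums increase under refinement, so
$(w-v)^-_t+(\tilde w+v)^-_t\le w^-_t+\tilde w^-_t$. The linear terms on the two
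sides of \eqref{eq:exchange} agree, which proves the inequality.

\subsection{Logarithmic Utility}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
\emph{Step 1: existence and uniqueness.} Let $\chi(x)=e^x-Ax$, with
$\chi(-\infty)=\infty$. The function $\chi(x)-A|x|$ is bounded below on $\R$,
and
\[
 J_p(w)=-A\av{p}-\av{\chi(p+w)+Cw^-}.
\]
So $J_p$ is bounded above. It is finite at $w_t=-Mt$, and hence its supremum
$J^\ast$ is finite. Concavity of $\cU$ and the identity
$e^x+e^{\tilde x}-2e^{(x+\tilde x)/2}=(e^{x/2}-e^{\tilde x/2})^2$ give, whenever
$J_p(w)$ and $J_p(\tilde w)$ are finite,
\begin{equation}\label{eq:parallelogram}
 \big\langle\big(e^{(p+w)/2}-e^{(p+\tilde w)/2}\big)^2\big\rangle
 \le2J_p\Big(\frac{w+\tilde w}2\Big)-J_p(w)-J_p(\tilde w)
 \le2J^\ast-J_p(w)-J_p(\tilde w).
\end{equation}
Together with right continuity, this proves uniqueness.

For a maximizing sequence $w^j$, \eqref{eq:parallelogram} shows that
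$e^{(p+w^j)/2}$ is Cauchy in $L^2(e^{-\delta t}\dd t\,\dd\mathbb P)$. Pass to a
subsequence along which $w^j$ converges almost everywhere in
$[-\infty,\infty)$, and put $\bar w=\limsup_jw^j$ and
$\Lambda=\liminf_j(w^j)^-$. Fatou's lemma gives
\begin{equation}\label{eq:fatou}
 -A\av{p}-\av{\chi(p+\bar w)+C\Lambda}\ge J^\ast ,
\end{equation}
so $\av{|\bar w|+\Lambda}<\infty$.

It remains to choose a right continuous version. Almost surely, the
nondecreasing path $\Lambda$ is finite, and the set $Q$ of times at which $w^j$
has a finite limit has full measure. Along any partition of $[0-,t]$ by points
of $Q$, with $t\in Q$, the decreases of $\bar w$ add up to at most $\Lambda_t$
and the increases to at most $\bar w_t+\Lambda_t$. On $Q$ the path $\bar w$ is
therefore a difference of two nondecreasing functions. Its right limits along
$Q$ define a right continuous path $w$, with $w_{0-}=0$, such that
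$w_t=\bar w_t$ and $w^-_t\le\Lambda_{t+}=\Lambda_t$ for almost every $t$. Since
$w_t=\lim_{N\to\infty}N\int_t^{t+1/N}\bar w_\tau\,\dd\tau$, the usual
conditions make $w$ adapted. Thus $w\in\cV$, and it is a maximizer by
\eqref{eq:fatou}.

\emph{Step 2: stability.} Let $w=S(p)$, $\tilde w=S(\tilde p)$,
$\varepsilon=\|p-\tilde p\|<\infty$, and $v=(w-\tilde w-\varepsilon)\vee0$.
Since $w=\tilde w+\varepsilon+v$ wherever $v>0$,
\[
 e^{p+w}+e^{\tilde p+\tilde w}-e^{p+w-v}-e^{\tilde p+\tilde w+v}
 =(e^v-1)\,e^{\tilde w}\,(e^{p+\varepsilon}-e^{\tilde p})\ge0 .
\]
With \eqref{eq:exchange} this gives
$J_p(w-v)+J_{\tilde p}(\tilde w+v)\ge J_p(w)+J_{\tilde p}(\tilde w)$. Hence
$w-v$ also maximizes $J_p$, and $v=0$ by uniqueness. So
$w\le\tilde w+\varepsilon$, and by symmetry $\tilde w\le w+\varepsilon$.
\end{proof}

\subsection{From Logarithmic to Power Utility}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
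Write $w=S(p)$ and $z=e^{p+w}$.

\emph{Step 1: bounded perturbations.} For bounded $v\in\cV$ and
$0<\varepsilon\le1$, concavity of $\cU$ and optimality of $w$ give
\[
 \varepsilon\big(\cU(w+v)-\cU(w)\big)\le\cU(w+\varepsilon v)-\cU(w)
 \le\av{z(e^{\varepsilon v}-1)}.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
$\cU(w+v)-\cU(w)\le\av{zv}$. Superadditivity then gives $\cU(v)\le\av{zv}$,
that is,
\begin{equation}\label{eq:support}
 \av{(A-z)v}\le C\av{v^-}.
\end{equation}
Now let $v=\phi(w)$, where $\phi$ is bounded, nondecreasing, and $1$-Lipschitz
with $\phi(0)=0$. Inequality \eqref{eq:exchange} with $\tilde w=0$, followed by
the first order inequality in the direction $-v$, gives
\[
 \cU(v)\ge\cU(w)-\cU(w-v)\ge\av{zv}.
\]
So \eqref{eq:support} is an equality for this $v$. By homogeneity, $\phi$ may
have any finite Lipschitz constant.

\emph{Step 2: truncation.} Let $v$ be adapted, right continuous, and of finite
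variation on compacts, with $v_{0-}=0$ and $\av{|v|}<\infty$, and put
$v^N=(v\wedge N)\vee(-N)$. Truncation does not increase the cumulative
decrease, and paths are locally bounded, so $(v^N)^-\uparrow v^-$. Since $z$ is
bounded, dominated and monotone convergence show that both sides of
\eqref{eq:support} for $v^N$ tend to those for $v$. In particular
\eqref{eq:support} holds on all of $\cV$.

Apply this to $v^\ast=u(h^\ast)-u(h_{0-})=\psi(w)$, where
$\psi(x)=u(h_{0-}e^{x/\gamma})-u(h_{0-})$. The function $\psi$ is smooth and
increasing, and $\psi(0)=0$. Its truncations are Lipschitz because
$\gamma\psi'=h_{0-}^{1-\gamma}+(1-\gamma)\psi$. By Step~1, equality holds in
\eqref{eq:support} for every truncation of $v^\ast$, and hence for $v^\ast$. The
left side is finite, so $\av{(v^\ast)^-}<\infty$. Thus $h^\ast\in\cA$ and
$\cU(v^\ast)=\av{zv^\ast}$.

\emph{Step 3: optimality.} We have
$\av{Ph^\ast}=\av{z(h^\ast)^{1-\gamma}}<\infty$. For $h\in\cA$, \eqref{eq:cU},
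Step~2, and concavity of $u$ give
\[
 U(h)-U(h^\ast)\le\av{z\,(u(h)-u(h^\ast))}
 \le\av{z\,u'(h^\ast)(h-h^\ast)}=\av{Ph}-\av{Ph^\ast}.
\]
By strict concavity and right continuity, the second inequality is strict
unless $h=h^\ast$.
\end{proof}

\subsection{The Adjustment Band}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
\emph{Step 1: existence of a band.} Suppose that $f$ solves the differential
equation in \eqref{eq:band} on some interval $[a,b]$, with $f'(a)=f'(b)=0$.
Then $f'$ solves the same equation, which rules out a negative interior minimum
of $f'$. Hence $f'\ge0$ and $f''(a)\ge0\ge f''(b)$, and the equation at the
endpoints gives
\begin{equation}\label{eq:shape}
 e^a\le f(a)\le f\le f(b)\le e^b .
\end{equation}
The homogeneous equation has solutions $e^{\rho_\pm x}$ with
$\rho_-<0<\rho_+$. On $[0,d]$, the conditions $f'(0)=f'(d)=0$ form a linear
system for their coefficients with determinant
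$\rho_+\rho_-(e^{\rho_-d}-e^{\rho_+d})\ne0$. So for each $d>0$ there is a unique
solution $f_d$ with these two boundary conditions. The ratio $f_d(d)/f_d(0)$ is
continuous in $d$ and lies in $[1,e^d]$ by \eqref{eq:shape}.

We claim that the ratio takes the value $L=(A+C)/A>1$. Otherwise it is below
$L$ for every $d$. Then $F=f_d/f_d(0)$ has values in $[1,L]$ on $[0,d]$ and
solves
\[
 \tfrac12\kappa^2F''+\nu F'=\delta(F-\varepsilon e^x),\qquad F(0)=1,\qquad F'(0)=0,
\]
with $\varepsilon=1/f_d(0)\in(0,1]$. Let $d\to\infty$ along a sequence on which
$\varepsilon$ converges. The solution for the limiting $\varepsilon$ has values
in $[1,L]$ on $[0,\infty)$. This is impossible, since a linear combination of
$e^{\rho_-x}$, $e^{\rho_+x}$, $e^x$, and $xe^x$ is unbounded or tends to zero.
For a $d$ with ratio $L$, problem \eqref{eq:band} is solved by
$a=\log(A/f_d(0))$, $b=a+d$, and $f(x)=e^af_d(x-a)$.

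\emph{Step 2: verification and uniqueness.} Let $(a,b,f)$ be any solution of
\eqref{eq:band}, so that $A\le f\le A+C$ by \eqref{eq:shape}. Move $p_0$ to the
nearest point of $[a,b]$ at time zero and reflect afterwards. This gives a
process $w$ with $w_{0-}=0$ and $x=p+w\in[a,b]$, such that $\dd w^+$ is carried
by $\{x=a\}$ and $\dd w^-$ by $\{x=b\}$. In It\^o's formula for $(x-a)(b-x)$
the reflection term is $(b-a)(\dd w^++\dd w^-)$, and the other integrands are
bounded. Hence $\E[w^+_t+w^-_t]=O(1+t)$ and $w\in\cV$.

Put $z=e^x$. By It\^o's formula and \eqref{eq:band},
$e^{-\delta t}f(x_t)+\delta\int_0^te^{-\delta\tau}z_\tau\,\dd\tau$ is a bounded
martingale, so $e^{-\delta t}f(x_t)$ is the optional projection of
$\delta\int_t^\infty e^{-\delta\tau}z_\tau\,\dd\tau$. For $v\in\cV$, Tonelli's
theorem therefore gives
$\delta\av{zv^\pm}=\E\int_{[0,\infty)}e^{-\delta t}f(x_t)\,\dd v^\pm_t$, and
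\[
 \delta\big(\av{zv}-\cU(v)\big)=\E\int_{[0,\infty)}e^{-\delta t}
 \Big(\big(f(x_t)-A\big)\dd v^+_t+\big(A+C-f(x_t)\big)\dd v^-_t\Big).
\]
The right side is nonnegative, and it vanishes for $v=w$. It follows that
\[
 J_p(v)-J_p(w)\le\av{z\,(v-w+1-e^{v-w})}\le0 .
\]
Thus $S(p)=w$ and $p+S(p)\in[a,b]$. Moreover $[a,b]$ is the set of values of
$p_0+S(p)_0$ as $p_0$ ranges over $\R$, so it is the same for all solutions of
\eqref{eq:band}. The conditions at $a$ then determine $f$.
\end{proof}

\section{Existence of Equilibrium}\label{app:existence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: best responses.} Let
$G^i_t=\hat\nu_it-(\kappa_{a,i}-\theta_is)B_t-\kappa_{p,i}W_t$, a Brownian
motion with drift $\hat\nu_i$ and volatility $\hat\kappa_i$. The Gaussian moment
formula gives
\begin{equation}\label{eq:gauss}
 \big\langle e^{(1-1/\gamma_i)G^i}\big\rangle_i
 =\int_0^\infty e^{-\hat K_it}\,\dd t=\frac1{\hat K_i}.
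\end{equation}
Fix $\mu$ and $y\in\cY$, and write $k=k(\mu)$ and $\eta=y-k-gt-sB$. Then
\[
 \log P^i=\mu_i+\theta_ik+G^i+\theta_i\eta .
\]
With $S_i$ the map of Lemma~\ref{lem:log} for type $i$, put
$p^i=\log P^i+\gamma_i\log h_{i,0-}$, $h_i=h_{i,0-}e^{S_i(p^i)/\gamma_i}$, and
$x^i=p^i+S_i(p^i)$. Lemma~\ref{lem:band} applies to $p^i-\theta_i\eta$, and
Lemma~\ref{lem:log} compares this log price with $p^i$. Hence
\begin{equation}\label{eq:index}
 \|x^i-m_i\|\le\tfrac12d_i+2\theta_i\|\eta\|,\qquad
 \gamma_i\log h_i=x^i-\mu_i-\theta_ik-G^i-\theta_i\eta .
\end{equation}
In particular $\log h_i+G^i/\gamma_i$ is bounded. So $\av{|u_i(h_i)|}_i<\infty$,
by \eqref{eq:gauss} if $\gamma_i\ne1$ and by $\av{|G^i|}_i<\infty$ if
$\gamma_i=1$. Lemma~\ref{lem:power} shows that $h_i$ is admissible and is the
unique best response $h_i[\mu,y]$, with index $e^{x^i}$. By
Lemma~\ref{lem:log},
\begin{equation}\label{eq:lip}
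 \big\|\log h_i[\mu,y]-\log h_i[\tilde\mu,\tilde y]\big\|
 \le\frac{|\mu_i-\tilde\mu_i|+\theta_i\|y-\tilde y\|}{\gamma_i}.
\end{equation}

\emph{Step 2: the benchmark.} Insert the formula for $\log h_i$ from
\eqref{eq:index} into $\cT_\mu$. The definitions of $k$, $g$, and $s$, together
with $D-\Theta_2=1-\Theta_1$ and $\E[W_t\,|\,\F^B_t]=0$, give
\[
 (\cT_\mu y)_t-k-gt-sB_t=\frac1{1-\Theta_1}\sum_i\frac{\pi_i}{\gamma_i}\,
 \E\big[x^i_t-m_i-\theta_i\eta_t\,\big|\,\F^B_t\big].
\]
The right side is bounded and has a c\`adl\`ag version, so $\cT_\mu$ maps $\cY$
into itself. By \eqref{eq:lip} it is a contraction with factor $q$, and
Banach's theorem gives the unique fixed point $y^\mu$ and the rate. At
$y^0=k+gt+sB$ we have $\eta=0$, so the last display and \eqref{eq:index} yield
$\|\cT_\mu y^0-y^0\|\le(1-q)R$. Hence $\|y^\mu-y^0\|\le R$, which is
\eqref{eq:radius}. This proves (i), and \eqref{eq:index} gives the index bounds
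in (ii).

\emph{Step 3: the budgets.} Take $y=y^\mu$, and let $c_i=h_ie^{\theta_iy^\mu}$
and $\cE_i(\mu)=\E\int_0^\infty\xi^i_tc_{i,t}\,\dd t$. Define
\[
 \zeta_i=\frac{m_i-\mu_i}{\gamma_i}+\theta_i\Big(1-\frac1{\gamma_i}\Big)k(\mu).
\]
Then $\sum_i\pi_i\zeta_i=(D+\Theta_1-\Theta_2)k(\mu)=k(\mu)$. So $\zeta$
determines $k(\mu)$ and then $\mu$, and $\mu\mapsto\zeta$ is an affine bijection
of $\R^n$. By \eqref{eq:index},
\[
 \log(\xi^i_tc_{i,t})=\zeta_i-\delta_it+\Big(1-\frac1{\gamma_i}\Big)G^i_t
 +\Big[\frac{x^i_t-m_i}{\gamma_i}+\theta_i\Big(1-\frac1{\gamma_i}\Big)\eta_t\Big].
\]
Since $\|\eta\|\le R$, the bracket is bounded uniformly in $\mu$. Therefore
\eqref{eq:gauss} gives
\[
 \log\cE_i(\mu)=\zeta_i+\Phi_i(\zeta)
\]
for a bounded map $\Phi:\R^n\to\R^n$.

This map is continuous. Indeed, \eqref{eq:lip} and the fixed point equations
give
\[
 (1-\Theta_1-\Theta_2)\,\|y^\mu-y^{\tilde\mu}\|
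 \le\sum_i\frac{\pi_i}{\gamma_i}|\mu_i-\tilde\mu_i| .
\]
By \eqref{eq:lip} again, $\log c_i$ is Lipschitz in $\mu$ for $\|\cdot\|$, and
so $\log\cE_i$ is Lipschitz in $\mu$.

The continuous map $\zeta\mapsto(\log X_i-\Phi_i(\zeta))_i$ sends a large closed
ball into itself, so it has a fixed point by Brouwer's theorem. At the
corresponding $\mu$ we have $\cE_i(\mu)=X_i$ for all $i$. If $h\in\cA_i$
satisfies the budget of type $i$, then
$\av{P^ih}_i\le e^{\mu_i}X_i=\av{P^ih_i}_i$, and $U_i(h)\le U_i(h_i)$ because
$h_i$ maximizes the Lagrangian. Finally, $y^\mu=\cT_\mu y^\mu$ is
\eqref{eq:consistency}. This proves (ii).
\end{proof}

\end{document}
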